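# CONSTANT STEP SIZES IN THE CONTINUOUS-TIME ERGODIC ALGORITHM CAN FAIL ON EVERY NON-AFFINE CLOSED CONVEX SET OF HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which constraint sets the continuous-time ergodic algorithm for monotone, non-Lipschitz variational inequalities can use a constant step size. For each $\beta<1/3$, we show that every non-affine closed convex set of sufficiently high dimension, depending only on $\beta$, carries a strongly monotone, locally $\beta$-Hölder mapping for which the algorithm has a periodic trajectory whose mean is not the solution. On semialgebraic convex sets of any dimension, we prove that all trajectories converge ergodically if the problem is solvable and the monotone mapping is locally $1/3$-Hölder.

**Keywords.** Dynamical system; Variational inequality; Ergodic algorithm; Hölder continuity; Semialgebraic set.

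## 1. INTRODUCTION

Given a nonempty closed convex set $C\subset\mathbb R^m$ and a continuous monotone mapping $A:C\to\mathbb R^m$, we study the problem

$$\text{find } x^*\in C \text{ with } \langle A(x^*),p-x^*\rangle\ge 0\quad\forall p\in C.\tag{VI$(A,C)$}$$

The iterates of the projection method need not converge for such mappings. Bruck [6] showed that their weighted averages do under suitable step size conditions. Hai [12] introduced the continuous-time counterpart

$$\dot x(t)=\delta\{P_C(x(t)-\lambda(t)A(x(t)))-x(t)\},\quad x(0)\in C,\qquad z(t)=\frac{\int_0^t\lambda(\tau)x(\tau)\,d\tau}{\int_0^t\lambda(\tau)\,d\tau},\tag{1.1}$$

where $\delta>0$. He proved that $z(t)$ tends to a solution, if one exists, when

$$\lambda(t)=\frac{\alpha(t)}{\max\{1,\|A(x(t))\|\}},\qquad \int_0^\infty\alpha=\infty,\qquad\int_0^\infty\alpha^2<\infty.\tag{1.2}$$

Condition (1.2) excludes constant steps, although there are two reasons to expect them to work. First, if $C$ is affine, then (1.1) is a time-changed contraction semigroup and the ergodic theorem of Baillon and Brezis [3] applies. Second, for smooth monotone $A$ and constant $\lambda$, Xia and Wang [19] (see also [18]) obtained a Lyapunov function by adding Fukushima's gap function [11] to the squared distance from a solution. Later results treat cocoercive mappings [1], strongly monotone Lipschitz problems [5], and the related Frank–Wolfe flow with $C^1$ mappings [13]. These results for general sets all use at least local Lipschitz continuity.

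This leads to the following question. *If $A$ is not Lipschitz, which constraint sets allow a constant step? Is a half-space, a box or a ball as harmless as an affine set?* We know of no published answer. We prove two results.

- For each $\beta<1/3$, a constant step fails for some strongly monotone $\beta$-Hölder mapping on **every prescribed** non-affine closed convex set of dimension at least $m_\beta$ (Theorem 3.2). One linear inequality is enough.
- On semialgebraic sets, Hölder exponent **exactly** $1/3$ suffices. Every positive nonincreasing $C^1$ step with infinite integral then works, without the normalization and square integrability in (1.2) (Theorem 3.1).

Thus, for half-spaces, orthants, cubes, simplices or balls of unrestricted dimension, constant steps are reliable if and only if $\beta\ge1/3$.

The convergence proof is modelled on the energy flux estimate of Constantin, E and Titi [8]. The counterexample passes energy along an infinite chain of oscillators, in the spirit of Tao's construction [17] but from high to low frequencies. It stays in finite dimension by Assouad's device of reusing coordinates at distant scales [2].

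Section 2 collects the tools, Section 3 proves both theorems, and Section 4 transfers them to equilibrium problems.

## 2. PRELIMINARIES

**Proposition 2.1.** [4] *The projection $P_C$ is nonexpansive, and $\langle u-P_Cu,p-P_Cu\rangle\le0$ for $p\in C$. Moreover, $P_C$ is the gradient of*
$$H_C(u)=\tfrac12\|u\|^2-\tfrac12\|u-P_Cu\|^2 .$$

**Definition 2.1.** A mapping $A$ is *monotone* if $\langle A(x)-A(y),x-y\rangle\ge0$ for all $x,y$, and *strongly monotone* if $A-c\,\mathrm{Id}$ is monotone for some $c>0$. It is *$\beta$-Hölder* if $\|A(x)-A(y)\|\le K\|x-y\|^\beta$ on each bounded set, with $K$ depending on the set. By $0$-Hölder we mean continuous. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

For a continuous function $f$ and $s<t$, we write $h=t-s$ and
$$\Delta f=f(t)-f(s),\qquad \bar f=\frac1h\int_s^tf,\qquad f^\circ=\frac{f(s)+f(t)}2,\qquad Rf=\bar f-f^\circ .$$
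The diameter of $f([s,t])$ is denoted by $\operatorname{osc}f$. It bounds $\|\Delta f\|$ and $\|Rf\|$. We identify $\mathbb C$ with $\mathbb R^2$. The letter $K$ denotes constants that may change from line to line.

**Lemma 2.1.** *Put $T(u,u')=H_C(u')-H_C(u)-\frac12\langle P_Cu+P_Cu',u'-u\rangle$. Then $|T(u,u')|\le\|u'-u\|^2$. If $C$ is semialgebraic, then $\mathbb R^m$ has a finite Borel partition such that $T(u,u')=o(\|u'-u\|^2)$ as $u'\to u$ within the part containing $u$.*

*Proof.* The first claim follows from Proposition 2.1. If $C$ is semialgebraic, so is $P_C$. Hence $\mathbb R^m$ splits into finitely many semialgebraic $C^1$ submanifolds on each of which $P_C$ is $C^1$ [10, Chapter 7, Theorem 3.2]. Take a local parametrization $\Psi$ of one of them, with $u=\Psi(0)$ and $u'=\Psi(v)$. Then
$$T(u,u')=\int_0^1\Big\langle P_C\Psi(\tau v)-\tfrac12(P_Cu+P_Cu'),\,\Psi'(\tau v)v\Big\rangle d\tau .$$
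Up to $o(\|v\|)$, the two factors are $(\tau-\frac12)(P_C\circ\Psi)'(0)v$ and $\Psi'(0)v$. So the integral is $o(\|v\|^2)$. □

The next lemma is a variant of the transportation formula in [7].

**Lemma 2.2.** *Let $A$ be monotone on $C$, let $p,q\in C$, and put $c=(p+q)/2$. Suppose that the closed ball of radius $r>0$ about $c$ lies in $C$ and that $\|A-A(c)\|\le M$ on it. Then*
$$\|A(p)+A(q)-2A(c)\|\le 2M+\frac{\langle A(p)-A(q),p-q\rangle}{2r}.$$

*Proof.* For a unit vector $v$, add the monotonicity inequalities for the pairs $(c+rv,p)$ and $(c+rv,q)$. This gives
$$r\langle A(p)+A(q)-2A(c+rv),v\rangle\le\tfrac12\langle A(p)-A(q),p-q\rangle .$$
Replace $A(c+rv)$ by $A(c)$ and maximize over $v$. □

The following extension uses Minty's method [15]. For the scalar form of the moment inequality in its proof, see [9].

**Lemma 2.3.** *Let $q\ge4$ and $c>0$. Suppose that a nonempty family of pairs $(x_i,b_i)\in\mathbb R^m\times\mathbb R^m$ satisfies*
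$$\langle b_i-b_j,x_i-x_j\rangle\ge c\|b_i-b_j\|^q\quad\forall i,j.\tag{2.1}$$
*Then there is a monotone $\frac1{q-1}$-Hölder mapping $B:\mathbb R^m\to\mathbb R^m$ with $B(x_i)=b_i$ for all $i$.*

*Proof.* All vectors $X,Y$ satisfy
$$\|X+Y\|^q\ge\|X\|^q+\|Y\|^q+q(\|X\|^{q-2}+\|Y\|^{q-2})\langle X,Y\rangle .$$
For $\langle X,Y\rangle\ge0$, use the tangent of $r^{q/2}$ at $\|X\|^2+\|Y\|^2$ and the superadditivity of $r^{q/2}$ and $r^{q/2-1}$. For $\langle X,Y\rangle<0$ and $\|X\|\ge\|Y\|$, use the tangent at $\|X\|^2$.

Fix $x$ and put $f_i(b)=\langle b-b_i,x-x_i\rangle-c\|b-b_i\|^q$. Let $(\pi_i)$ be a finitely supported probability vector and $b=\sum\pi_ib_i$. Averaging the above inequality with $X=b_i-b$, $Y=b-b_j$, we get
$$\sum_i\pi_i\langle b-b_i,x-x_i\rangle=\frac12\sum_{i,j}\pi_i\pi_j\langle b_i-b_j,x_i-x_j\rangle\ge\frac c2\sum_{i,j}\pi_i\pi_j\|b_i-b_j\|^q\ge c\sum_i\pi_i\|b-b_i\|^q .$$
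Thus $\sum\pi_if_i(b)\ge0$. The $f_i$ are concave, so the minimax theorem shows that any finitely many of the compact sets $\{f_i\ge0\}$ intersect. Hence they all do, and a pair $(x,b)$ can be added without violating (2.1).

Repeat this for a dense sequence of points $x$. Since (2.1) implies $c\|b_i-b_j\|^{q-1}\le\|x_i-x_j\|$, the resulting mapping extends by continuity. □

Call $F(s,t)$ a *kernel* if it is continuous, symmetric and $2\pi$-periodic in each variable. Put $[F](h)=\frac1{2\pi}\int_0^{2\pi}F(\tau,\tau+h)\,d\tau$. For example, if $f$ and $Y$ are $2\pi$-periodic $C^1$ functions, then $\Delta f\,\Delta Y/\sin^2(h/2)$ extends to a kernel.

**Lemma 2.4.** *For every kernel $F$ and $\varepsilon>0$, there is a trigonometric polynomial $\xi$ with mean zero and values in some $\mathbb R^d$ such that, for all $s<t$,*
$$\big|h\langle\Delta\xi,\bar\xi\rangle-\sin^2(h/2)\,(F(s,t)-[F](h))\big|\le\varepsilon\sin^2(h/2).$$

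*Proof.* By uniform approximation, it suffices to obtain zero error when $F$ is a symmetric trigonometric polynomial. Then $F-[F]$ contains only modes $e^{i(js+kt)}$ with $j+k\ne0$. It therefore equals $(\partial_s+\partial_t)F_1$ for a symmetric trigonometric polynomial $F_1$. Write
$$-\sin^2(h/2)F_1(s,t)=\langle M\Psi(s),\Psi(t)\rangle,\qquad\Psi(t)=(1,\cos t,\sin t,\dots,\cos Jt,\sin Jt),$$
with $M$ symmetric. Choose $\mu$ so that $M+\mu I$ is positive semidefinite, and let $X=(M+\mu I)^{1/2}\Psi$. The left side above vanishes for $s=t$, so
$$\|\Delta X\|^2=2\sin^2(h/2)F_1+\mu\|\Delta\Psi\|^2 .$$
The last term depends only on $h$. Apply $\frac12(\partial_s+\partial_t)$ and take $\xi=\dot X$. □

**Lemma 2.5.** *Let $b$ be a real $C^2$ function with $|b|,|b'|,|b''|\le K$, and let $\omega>0$. Put $\xi(t)=b(t)e^{i\omega t}$, $E=b^2/2$ and $\sigma(\theta)=4\theta^{-2}\sin^2(\theta/2)$. Then*
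$$\big|\langle\Delta\xi,R\xi\rangle+(1-\sigma(\omega h))\Delta E\big|\le4K^2\min\{h,1\}/\omega .$$
*The left side is zero if $b$ is constant.*

*Proof.* Since $\langle\Delta\xi,\xi^\circ\rangle=\Delta E$, we must compare $\langle\Delta\xi,\bar\xi\rangle$ with $\sigma(\omega h)\Delta E$. We may assume $s=-t$. If $b(\tau)=b_0+b_1\tau$ and $\vartheta=\omega h/2$, then
$$\Delta\xi=b_1h\cos\vartheta+2ib_0\sin\vartheta,\qquad\bar\xi=b_0\frac{\sin\vartheta}\vartheta+ib_1h\frac{\sin\vartheta-\vartheta\cos\vartheta}{2\vartheta^2}.$$
Their inner product is $b_0b_1h\,\sigma(\omega h)=\sigma(\omega h)\Delta E$.

In general, the difference between $b$ and its affine interpolant vanishes at $s,t$ and has derivative at most $2K\min\{h,1\}$ in modulus. It does not affect $\Delta\xi$. By integration by parts, it changes $\bar\xi$ by at most $2K\min\{h,1\}/\omega$. □

**Assumption 2.1.** The mapping $A$ is continuous and monotone on $C$, and the solution set $\operatorname{Sol}(A,C)$ of VI$(A,C)$ is nonempty.

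**Lemma 2.6.** [14] *Under Assumption 2.1, a point $x\in C$ is a solution if and only if $\langle A(p),x-p\rangle\le0$ for all $p\in C$.*

## 3. MAIN RESULTS

A *trajectory* is a maximal $C^1$ solution of (1.1) with values in $C$. Trajectories exist from every point of $C$: apply Peano's theorem with $A\circ P_C$ in place of $A$. By variation of constants, $x(t)$ is a convex combination, with positive weights, of $x(s)$ and a point of $C$ whenever $s<t$. We do not assume uniqueness.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\lambda:[0,\infty)\to(0,\infty)$ be a nonincreasing $C^1$ function with $\int_0^\infty\lambda=\infty$. Suppose that either*

(a) *$C$ is affine, or*

(b) *$C$ is semialgebraic and $A$ is $1/3$-Hölder.*

*Then every trajectory is global and bounded, $z(t)$ converges to a point of $\operatorname{Sol}(A,C)$, and*
$$\langle A(p),z(t)-p\rangle\le\frac{\|x(0)-p\|^2+\lambda(0)^2\|A(x(0))\|^2}{2\delta\int_0^t\lambda}\qquad\forall p\in C,\ t>0.\tag{3.1}$$

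Case (a) is classical [3] and is included for comparison.

*Proof.* Rescaling time, we assume $\delta=1$. Along a trajectory, put
$$a=A(x),\quad b=\lambda a,\quad u=x-b,\quad v=\dot x=P_Cu-x,\quad \nu=u-P_Cu=-b-v .$$
Fukushima's gap function is
$$g=-\langle b,v\rangle-\tfrac12\|v\|^2=H_C(u)-\langle u,x\rangle+\tfrac12\|x\|^2 .$$
Proposition 2.1 gives $\langle\nu,v\rangle\ge0$. Hence $\langle a,v\rangle\le0$ and $0\le g\le\frac12\|b\|^2$. In Steps 1–4 we assume (b) and prove that
$$\Xi:=g(t_2)-g(t_1)+\int_{t_1}^{t_2}\langle\nu,v\rangle\le0\qquad(t_1<t_2).\tag{3.2}$$

**Step 1:** We reduce to a trajectory in the interior of $C$.

Let $F(t)$ be the face of $C$ whose relative interior contains $x(t)$ [16, Section 18]. The convex combination noted above gives $F(s)\subset F(t)$ for $s<t$. A proper inclusion raises the dimension, so $F(t)$ changes only finitely often. By continuity, it suffices to treat $I=[t_1,t_2]$ inside an open interval on which $F(t)=F$.

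There $v$ is parallel to $F$, and $P_Cu\in C\cap\operatorname{aff}F=F$. Replace $C$ by the semialgebraic set $F$, and $A$ by its component parallel to $F$. This changes neither the trajectory nor $\Xi$. Working in $\operatorname{aff}F$, we may assume that $x(t)\in\operatorname{int}C$ near $I$.

**Step 2:** We derive an approximate energy balance.

Write $\Delta_hf(t)=f(t+h)-f(t)$ and $D_h=\langle\Delta_ha,\Delta_hx\rangle\ge0$. Insert $\Delta_hx(t)=\int_0^hv(t+\tau)\,d\tau$ and split $\Delta_hb(t)$ at $t+\tau$. Shifting $t$ in one of the resulting terms, we obtain
$$\int_I\langle\Delta_hb,\Delta_hx\rangle\,dt=\int_0^h\!\!\int_I\langle\Delta_\tau b(t),v(t)+v(t+\tau)\rangle\,dt\,d\tau+o(h^2).$$
On any interval $[s,t]$, the second formula for $g$ gives
$$\langle\Delta b,v^\circ\rangle=T(u(s),u(t))-\Delta g-\langle\nu^\circ,\Delta x\rangle .$$
Moreover,
$$\langle\Delta_hb,\Delta_hx\rangle=\lambda(t+h)D_h+\Delta_h\lambda\,\langle a,\Delta_hx\rangle\ge\lambda_*D_h-o(h^2)$$
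uniformly on $I$, for some $\lambda_*>0$. Here we used $\Delta_h\lambda\le0$ and $\langle a,v\rangle\le0$. Consequently,
$$\lambda_*\int_ID_h+h^2\,\Xi\le2\int_0^h\!\!\int_I|T(u(t),u(t+\tau))|\,dt\,d\tau+o(h^2).\tag{3.3}$$

**Step 3:** We show that $\|\Delta_hu\|_4=O(\sqrt h)$, where $\|\cdot\|_4$ is the norm of $L^4(I)$.

Put $\Theta(h)=\sqrt h+\sup_{0<\tau\le h}\|\Delta_\tau a\|_4$. For small $h$ and $\tau\le h$, both $\|\Delta_\tau u\|_4$ and $\|\Delta_\tau v\|_4$ are at most $K\Theta(h)$. By (3.3) and Lemma 2.1,
$$\int_ID_h\le Kh\,\Theta(h)^2 .$$
Next, $\Delta_h^2x(t)=\int_0^h\Delta_hv(t+\tau)\,d\tau$, so
$$\|\Delta_h^2x\|_4\le Kh\big(\Theta(h)+h^{1/4}h^{1/3}\big)\le Kh\,\Theta(h).$$
The term $h^{1/4}h^{1/3}$ accounts for $[t_2,t_2+h]$, where we use the pointwise bound $\|\Delta_hv\|\le Kh^{1/3}$.

Apply Lemma 2.2 to $x(t)$ and $x(t+2h)$ with $r=D_{2h}^{3/4}$, or with $r\downarrow0$ if $D_{2h}=0$. Step 1 permits this for all small $h$. The midpoint differs from $x(t+h)$ by $\frac12\Delta_h^2x$, whence
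$$\|\Delta_h^2a\|\le K\big(D_{2h}^{1/4}+\|\Delta_h^2x\|^{1/3}\big).$$
Since $\Theta(h)\ge\sqrt h$, these estimates give $\|\Delta_h^2a\|_4\le Kh^{1/4}\Theta(2h)^{1/2}$. Use $2\Delta_h=\Delta_{2h}-\Delta_h^2$ and take the supremum over smaller increments. For $\psi(h)=\Theta(h)/\sqrt h$, we get
$$\psi(h)\le2^{-1/2}\psi(2h)+K\psi(2h)^{1/2}.$$
Thus $\psi$ is bounded along a dyadic sequence. As $\Theta$ is nondecreasing, $\Theta(h)=O(\sqrt h)$.

**Step 4:** We prove (3.2).

Let $r_\tau(t)=|T(u(t),u(t+\tau))|/\|\Delta_\tau u(t)\|^2\le1$, with $0/0=0$. Consider the set of $t\in I$ for which $u(t)$ and $u(t+\tau)$ lie in different parts of the partition in Lemma 2.1. Its measure tends to zero with $\tau$, by continuity of translations in $L^1$. The product of $r_\tau$ with the indicator of its complement tends to zero pointwise. Hence $r_\tau\to0$ in $L^2(I)$, and
$$\int_I|T(u(t),u(t+\tau))|\,dt\le\|r_\tau\|_{L^2(I)}\|\Delta_\tau u\|_4^2=o(\tau).$$
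Now (3.3) yields $\Xi\le0$.

**Step 5:** We prove convergence.

For $p\in C$, Proposition 2.1 gives
$$\langle x-p,v\rangle\le-\lambda\langle a,x-p\rangle+\langle\nu,v\rangle .$$
In case (b), put $V_p=\frac12\|x-p\|^2+g$. In case (a), where $\langle\nu,v\rangle=0$, put $V_p=\frac12\|x-p\|^2$. In both cases,
$$V_p(t)+\int_s^t\lambda\langle a,x-p\rangle\le V_p(s)\qquad(s<t).\tag{3.4}$$
If $p$ is a solution, the integrand is nonnegative. So the trajectory is bounded and global, and $V_p$ converges. Monotonicity and (3.4) give (3.1). By Lemma 2.6, every cluster point of $z$ is a solution.

Let $p,p'$ be two cluster points. Since $V_p-V_{p'}$ converges, so do $\langle x(t),p-p'\rangle$ and its average $\langle z(t),p-p'\rangle$. Therefore $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. □

Below the exponent $1/3$, no non-affine set of high dimension has this property.

**Theorem 3.2.** *For each $\beta\in[0,1/3)$ there is an integer $m_\beta$ with the following property. Let $C\subset\mathbb R^m$ be closed, convex and not affine, with $\dim C\ge m_\beta$, and let $\delta,\lambda>0$ be constants. Then there is a strongly monotone $\beta$-Hölder mapping $A:\mathbb R^m\to\mathbb R^m$ for which (1.1) has a periodic trajectory such that $\lim_{t\to\infty}z(t)$ differs from the unique solution of* VI$(A,C)$.

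*Moreover, $\|A\|\le1$ along this trajectory. Hence it also solves the normalized system of [12] with $\alpha\equiv\lambda$.*

We first construct a curve for a half-space. In this construction, "periodic" means $2\pi$-periodic. For a continuous curve $u$ and $s<t$, put
$$Q_C(u)=\Delta H_C(u)-\langle\Delta u,\overline{P_Cu}\rangle .$$
We omit the subscript for the half-space $[0,\infty)\times\mathbb R^d$. A curve in $\mathbb R\times\mathbb R^d$ is written as $w=(y-n,\xi)$, with $y,n\ge0$ and $yn=0$. Then $Pw=(y,\xi)$ and
$$Q(w)=\Delta n\,\bar y-\Delta y\,Ry-\langle\Delta\xi,R\xi\rangle,\tag{3.5}$$
which is a quadratic form in $(n,y,\xi)$. If $w$ is periodic, let $x_w$ be the mean of $Pw$ over a period, and put
$$G_w=H(w)-\langle w,x_w\rangle,\qquad \mathcal D(w)=-\langle\Delta w,\overline{Pw}-x_w\rangle=Q(w)-\Delta G_w .$$
Positivity of $\mathcal D(w)$ means that $-w$ is a monotone function of position along the closed curve with velocity $Pw-x_w$.

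Fix smooth periodic functions $y_*,n_*\ge0$ that, within $[0,2\pi]$, are positive exactly on $(1,2)$ and $(2,3)$, respectively.

**Lemma 3.1.** (i) *Let $y\ge y_*$ be continuous, periodic and zero on $[2,2\pi]$. Let $Y$ be a primitive of $y$ minus its mean. Then $\Phi_y:=[\Delta n_*\Delta Y]$ is nonnegative, and it is positive on $(0,\pi]$.*

(ii) *Put $\Phi=\Phi_{y_*}$. For every $\varepsilon>0$ there is a smooth periodic curve $W=(y_*-n_*,\xi)$ in some $\mathbb R\times\mathbb R^d$ such that*
$$Q(W)\ge\Phi(h)/h-\varepsilon\min\{h,1\}\qquad\forall s<t .$$

*Proof.* (i) Let $\Gamma(\tau)$ be the mean of $n_*(\cdot+\tau)y(\cdot)$. Then
$$\Phi_y(h)=\int_0^h(\Gamma(\tau)-\Gamma(-\tau))\,d\tau .$$
The function $\Gamma$ is nonnegative, zero on $[-\pi,0]$, and positive for small $\tau>0$. Since $\Phi_y$ is even and periodic, (i) follows.

(ii) Take $y=y_*$ and note that $[\Delta y_*\Delta Y]=0$. Lemma 2.4, applied to $\Delta(n_*-y_*)\Delta Y/\sin^2(h/2)$, provides $\xi$ with
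$$|h\mathcal D(W)-\Phi(h)|\le\varepsilon'\sin^2(h/2).$$
Because $n_*'y_*=0$, we have $Q(W)=o(h)$ and $\Phi(h)=o(h^2)$ as $h\to0$. Hence $|G_W'|\le\varepsilon'/4$, and periodicity gives $|\Delta G_W|\le\varepsilon'\min\{h,\pi\}/4$. Now use $Q(W)=\mathcal D(W)+\Delta G_W$ and take $\varepsilon'=\varepsilon/2$. □

**Proposition 3.1.** *Let $1/3<\gamma<1/2$. There are an integer $d$, constants $c_0,K>0$, and a periodic curve $w=(y-n,\xi)$ in $\mathbb R\times\mathbb R^d$, with $y\not\equiv0$, such that $\Omega:=h+\operatorname{osc}w$ satisfies*
$$\Omega\le Kh^\gamma,\qquad\mathcal D(w)\ge c_0\big(h+\Omega^2+n(s)\Omega\big)\qquad(0<h\le\pi).\tag{3.6}$$

*Proof.* We attach an oscillator to each node of a binary tree of time intervals. It receives energy from its two children, dissipates a part, and hands the rest to its parent. Copies of $W$ compensate for these transfers.

**Step 1:** We choose the tree and the energy profiles.

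Take $\rho<1/2$ with $\mu:=\rho^{2\gamma}\in(1/2,2/3)$, and put $c=(1-2\rho)/6$. The interval of level $0$ is $[0,1]$. An interval $I=t_I+\rho^k[0,1]$ of level $k$ has the two children
$$t_I+\rho^k[3c,3c+\rho],\qquad t_I+\rho^k[3c+\rho,1-3c].$$
Let $T_k$ be the union of the intervals of level $k$. Choose smooth functions $p,\ell,\chi$ on $\mathbb R$ as follows.

- The function $p$ is $0$ up to $c/2$, decreases to $-1$ on $[c/2,c]$, equals $-1$ on $[c,1-c]$, increases to $1$ on $[1-c,1-c/2]$, and then stays at $1$. Also, $\sqrt{-p}$ is smooth for $t\le c$ and $\sqrt{1-p}$ is smooth for $t\ge1-c$.
- The function $\ell$ is $0$ up to $c$, equals $2\mu-1$ from $1-c$ on, and has $\ell'>0$ in between.
- The function $\chi$ has values in $[0,1]$, is supported in $(0,2c)\cup(1-2c,1)$, and equals $1$ near $\operatorname{supp}p'$.

For a function $f$, write $f_k(t)=\sum_If((t-t_I)/\rho^k)$, summing over the intervals of level $k$. Put $E=\mu p_1-p-\ell$. Then $E=-p$ for $t\le c$, $E=1-p$ for $t\ge1-c$, and $E\ge2-3\mu>0$ in between. So $b=\sqrt{2E}$ is smooth and supported in $(0,1)$, and
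$$\tfrac12b_k^2=E_k=\mu p_{k+1}-p_k-\ell_k .\tag{3.7}$$
Note also that
$$\operatorname{dist}(\operatorname{supp}\chi_k,T_{k+1})\ge c\rho^k.\tag{3.8}$$

**Step 2:** We introduce the quantity that will control all errors.

Let $\omega\ge1/c$, to be chosen later, and let $0<h\le\pi$. With $\sigma$ as in Lemma 2.5, put
$$h_k=h/\rho^k,\qquad\theta_k=\omega h_k,\qquad\sigma_k=\sigma(\theta_k),\qquad\varphi(\theta)=\min\{1,\theta^{\gamma-1}\}.$$
Let $S_k=\mu^kh_k\varphi(\theta_k)$ if $[s,t]$ meets $T_k$, and $S_k=0$ otherwise. Let $j$ be the largest $k\ge1$ such that $[s,t]$ meets $T_k$ and $\theta_{k-1}\le1$, with $j=0$ if there is none. Put $S=\mu^jh_j$. Then
$$h\le S\le Kh^{2\gamma},\qquad S_k\le\kappa^{|k-j|}S,\qquad\kappa:=\max\{\rho/\mu,\rho^\gamma\}<1.\tag{3.9}$$
The upper bound on $S$ follows from $h\le\rho^{j-1}$ when $j\ge1$. The bound on $S_k$ is clear for $k\le j$. If $k>j$ and $S_k\ne0$, then $\theta_j>1$, so $\varphi(\theta_k)\le\rho^{(1-\gamma)(k-j)}$, which gives the claim.

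If $j\ge1$, then $[s,t]\subset t_I+\rho^{j-1}[2c,1-2c]$ for some $I$ of level $j-1$, and $\sigma_{j-1}\ge\sigma(1)$. Hence, for all values of $j$,
$$\frac h{4\pi}+\sum_{k\ge0}\mu^k\sigma_k\Delta\ell_k\ge3c_1S,\tag{3.10}$$
with $c_1>0$ independent of $\omega$.

**Step 3:** We construct one level.

Fix $\varepsilon>0$. The function $f(\theta)=\|p'\|_\infty|\sigma(\rho\theta)-\sigma(\theta)|$ tends to zero at $0$ and is $O(\theta^{-2})$ at infinity. So $f\le\varepsilon\varphi$ outside some interval $[\theta_-,\theta_+]\subset(0,\infty)$ with $\theta_+\ge\pi$. Put $\nu=\pi/\theta_+$, and choose $L>0$ such that
$$L\,\Phi(\nu\theta)/(\nu\theta)^2\ge f(\theta)\quad\text{on }[\theta_-,\theta_+].$$
Take $W$ from Lemma 3.1(ii) with accuracy $\varepsilon\nu/L$, and define
$$w_k(t)=\mu^{k/2}\left(\sqrt{\frac L{\nu\omega}}\;\chi_k(t)\,W(\nu\omega t/\rho^k),\ \ b_k(t)e^{i\omega t/\rho^k}\right)=:(y_k-n_k,\xi_k).$$
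Below, $K_\varepsilon$ denotes constants independent of $\omega$ and $k$.

Consider the first component inside the brackets. Freezing $\chi_k$ at $s$ changes its $Q$ by at most $K_\varepsilon\min\{h_k,1\}/\omega$. Thus its $Q$ is at least
$$\chi_k(s)^2h_k\frac{L\,\Phi(\nu\theta_k)}{(\nu\theta_k)^2}-\varepsilon h_k\varphi(\theta_k)-K_\varepsilon\frac{\min\{h_k,1\}}\omega .$$
For large $\omega$, the conditions $\theta_k\le\theta_+$ and $\Delta p_k\ne0$ force $\chi_k(s)=1$. The first term is therefore at least $(\sigma_{k-1}-\sigma_k)\Delta p_k-\varepsilon h_k\varphi(\theta_k)$.

Apply Lemma 2.5 to the second component, in the variable $t/\rho^k$. Since $\min\{h_k,1\}/\omega\le\omega^{-\gamma}h_k\varphi(\theta_k)$, we obtain, for large $\omega$ and all $k$,
$$Q(w_k)\ge\mu^k\big((1-\sigma_k)\Delta E_k+(\sigma_{k-1}-\sigma_k)\Delta p_k\big)-3\varepsilon S_k .\tag{3.11}$$
If $[s,t]$ misses $T_k$, every term here vanishes, as do the oscillations of $w_k$ and $E_k$. Otherwise,
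$$\operatorname{osc}w_k+\mu^k\operatorname{osc}E_k\le K_\varepsilon\mu^{k/2}\min\{1,\theta_k\}\le K_\varepsilon\sqrt{\omega S_k}.\tag{3.12}$$

**Step 4:** We add the levels in a finite-dimensional space.

Take $N$ orthogonal copies of the space containing the $\xi_k$, and place $\xi_k$ in copy number $k\bmod N$. All levels share the first coordinate. Put
$$w^0=\sum_{k\ge0}w_k=(y^0-n^0,\xi^0),\qquad\mathcal E=\sum_{k\ge0}\mu^kE_k .$$
Both series converge uniformly. By (3.8), $y^0=\sum y_k$ and $n^0=\sum n_k$. Expanding (3.5) produces two kinds of cross terms.

The term $\Delta n_k\,\bar y_l-\Delta y_k\,Ry_l$, $k\ne l$, vanishes unless $[s,t]$ meets the supports of both $\chi_k$ and $\chi_l$. In that case $\theta_k,\theta_l\ge c\omega$ by (3.8), and its modulus is at most
$$K_\varepsilon\mu^{(k+l)/2}/\omega\le K_\varepsilon\omega^{-\gamma}\sqrt{S_kS_l}.$$

The term $\langle\Delta\xi_k,R\xi_l\rangle$, $k\ne l$, vanishes unless $|k-l|\ge N$. By (3.12), its modulus is at most $K_\varepsilon\omega\sqrt{S_kS_l}$.

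By (3.9), the cross terms and the errors in (3.11) add up to at most
$$\big(K\varepsilon+K_\varepsilon\omega^{-\gamma}+K_\varepsilon\omega\kappa^{N/4}\big)S,$$
where $K$ depends only on $\kappa$. Choose $\varepsilon$, then $\omega$, then $N$ so that this is at most $c_1S$. These parameters are fixed from now on.

By (3.7), the main terms telescope:
$$\sum_{k\ge0}\mu^k\big(-\sigma_k\Delta E_k+(\sigma_{k-1}-\sigma_k)\Delta p_k\big)=\sigma_{-1}\Delta p+\sum_{k\ge0}\mu^k\sigma_k\Delta\ell_k .$$
The remainder $\mu^{k+1}\sigma_k\Delta p_{k+1}$ is $O((\mu\rho)^k)$ for fixed $h$, so it disappears in the limit. With (3.10), we get
$$Q(w^0)\ge\Delta\mathcal E+\sigma(\rho\omega h)\Delta p-\frac h{4\pi}+2c_1S.\tag{3.13}$$

For $\Omega_0=h+\operatorname{osc}w^0+\operatorname{osc}\mathcal E$, we also have
$$\Omega_0^2+n^0(s)\Omega_0\le KS.\tag{3.14}$$
The bound on $\Omega_0^2$ follows from (3.9) and (3.12). Suppose that $n_k(s)>0$, so that $n^0(s)\le K\mu^{k/2}$. If $h\ge c\rho^k$, then $n^0(s)^2\le KS_k$, which suffices. If $h<c\rho^k$, then $[s,t]$ misses $T_{k+1}$. Summing (3.12) over levels up to $k$ gives $\Omega_0\le K\mu^{k/2}h_k$, and hence $n^0(s)\Omega_0\le KS_k$.

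**Step 5:** We close the curve.

The functions $w^0$, $\mathcal E$ and $p'$ are supported in $[0,1]$. Extend them periodically. An interval of length at most $\pi$ meets at most one copy of $[0,1]$, so (3.13) and (3.14) persist, with $S$ defined by that copy, or $S=h$ if there is none.

Put $w^1=w^0+(y_*,0)$. Then $Q(w^1)=Q(w^0)+O(h^{1+\gamma})$. This follows from (3.5), because $\Omega_0\le Kh^\gamma$ and $\bar y_*=O(h)$ whenever $\Delta n^0\ne0$.

For a large constant $V$, let
$$\varrho=\sqrt{V^2+2(\mathcal E-G_{w^1})},\qquad\phi(t)=2\pi\frac{\int_0^t\varrho}{\int_0^{2\pi}\varrho},\qquad\zeta=\varrho e^{i\phi}.$$
The curve $\zeta$ is periodic with mean zero, and $\operatorname{osc}\zeta\le K\Omega_0/V+K_Vh$. Fix $V$ so large that $|\langle\Delta\zeta,R\zeta\rangle|\le c_1S+K_Vh^2$. For $w^2=(w^1,\zeta)$, we obtain from (3.13)
$$\mathcal D(w^2)=Q(w^1)-\Delta\mathcal E-\langle\Delta\zeta,R\zeta\rangle\ge c_1S+h\Big((p')^\circ-\frac1{4\pi}-Kh^\gamma\Big).$$

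Next, put $w^3=w^2-(Mn_*,0)$ with $M>0$. Then $Pw^3=Pw^2$. Let $Y$ correspond to $y=y^0+y_*$ as in Lemma 3.1(i). We have
$$h\mathcal D(w^3)\ge c_1hS+\sin^2(h/2)(F_1+MF_2),$$
where
$$F_1=\frac{h^2}{\sin^2(h/2)}\Big((p')^\circ-\frac1{4\pi}-Kh^\gamma\Big),\qquad F_2=\frac{\Delta n_*\Delta Y}{\sin^2(h/2)}.$$
Both extend to kernels if $h$ is read as the distance modulo $2\pi$. Since $p'$ has mean $1/(2\pi)$, we have $[F_1](0)=1/\pi$. By Lemma 3.1(i), $[F_2]>0$ on $(0,\pi]$. Thus, for large $M$,
$$\varepsilon_0:=\min_{[0,\pi]}[F_1+MF_2]>0 .$$
Let $\xi^1$ be given by Lemma 2.4 for $F_1+MF_2$ and $\varepsilon_0$, and put $w=(w^3,\xi^1)$. Then
$$\mathcal D(w)=\mathcal D(w^3)-\langle\Delta\xi^1,\overline{\xi^1}\rangle\ge c_1S .$$

Finally, $\Omega\le K\Omega_0$ and $n=n^0+Mn_*$. If $n_*(s)>0$, then either $h\ge1$ or $\Omega_0=h$, so $n_*(s)\Omega_0\le Kh$. Now (3.9) and (3.14) give (3.6). □

*Proof of Theorem 3.2.* Choose $\gamma\in(1/3,1/2)$ with $\gamma/(1+\gamma)\ge\beta$. Take $w$ and $d$ from Proposition 3.1, and put $m_\beta=d+3$.

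In Steps 1–3 we work in $\operatorname{aff}C$, so we assume that $C$ has interior points. Pad $w$ with zeros so that it takes values in $\mathbb R^{m-2}$. We use the two splittings $x=(x_I,x_{II})\in\mathbb R^{m-2}\times\mathbb C$ and $x=(x_1,x')\in\mathbb R\times\mathbb R^{m-1}$, and write $\mathbf e=(1,0,\dots,0)$. Let $\varepsilon>0$ be small. Constants in $O(\cdot)$ depend only on $w$.

**Step 1:** We flatten the boundary.

Since $C$ is not affine, it has a boundary point nearest to a given interior point. The supporting hyperplane there is unique. Take this point as the origin and $\mathbf e$ as the inner normal. Locally, $C$ is the epigraph of a convex function whose subgradients tend to zero at the origin.

After any sufficiently large dilation, $C$ therefore agrees on the ball of radius $2\|w\|_\infty+5$ with the epigraph of a convex $\varepsilon^3$-Lipschitz function $\psi$ with $\psi(0)=0$. All points used below lie inside this ball, where the two sets have the same projection. We claim that
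$$\big\|P_CU-(\max\{U_1,\psi(U')\},U')\big\|\le2\varepsilon^3\max\{\psi(U')-U_1,0\}.\tag{3.15}$$
Indeed, for $U\notin C$ we have $U-P_CU=\tau(-1,\eta)$, with $\|\eta\|\le\varepsilon^3$ and $\tau\le\psi(U')-U_1$, and $P_CU$ lies on the graph of $\psi$.

Put $Z(U)=H_C(U+\psi(U')\mathbf e)-H(U)$. By (3.15) and Proposition 2.1, both $Z$ and its Lipschitz constant are $O(\varepsilon^3)$ on $\{\|U\|\le\|w\|_\infty+2\}$.

**Step 2:** We find a periodic solution with prescribed energy.

Let $\mathcal X$ be the set of periodic $\varepsilon^2$-Lipschitz curves $x$ with $\|x_I-x_w\|\le\varepsilon^2$ and $|x_{II}|\le\varepsilon$. It is convex and compact in the uniform norm. Given $x\in\mathcal X$, we seek a real function $r$ such that
$$\tilde u=(w,(1+r)e^{it}),\qquad u=\tilde u+\psi(\tilde u')\mathbf e$$
satisfy
$$H_C(u)-\langle u,x\rangle=G_w+\tfrac12 .\tag{3.16}$$
This equation reads
$$r=(1+r)\langle e^{it},x_{II}\rangle-\tfrac12r^2+\langle w,x_I-x_w\rangle+\psi(\tilde u')x_1-Z(\tilde u).$$
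For each $t$, the right side maps $[-2\varepsilon,2\varepsilon]$ into itself with Lipschitz constant $O(\varepsilon)$. So there is a unique solution in this interval. It is periodic, depends continuously on $x$, and satisfies
$$r(t)=\langle e^{it},x_{II}(0)\rangle+O(\varepsilon^2),\qquad\operatorname{osc}r=O(\varepsilon)\Omega .\tag{3.17}$$

Let $\hat x$ be the periodic solution of $d\hat x/dt=\varepsilon^3(P_Cu-\hat x)$. Its values are weighted means of $P_Cu$, so they lie in $C$ and $\hat x$ is $O(\varepsilon^3)$-Lipschitz. Its mean equals that of $P_Cu$. By (3.15) and (3.17), this mean is
$$\big(x_w+O(\varepsilon^3),\ \tfrac12x_{II}(0)+O(\varepsilon^2)\big).$$
Hence $x\mapsto\hat x$ maps $\mathcal X$ continuously into itself. Schauder's theorem provides a curve $x$ in $C$ satisfying (3.16) and
$$\dot x=\varepsilon^3(P_Cu-x).\tag{3.18}$$

**Step 3:** We verify monotonicity along this curve.

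Let $0<h\le\pi$. Since $\langle\Delta u,\bar x\rangle=\Delta\langle u,x\rangle+O(\varepsilon^2h)$, equations (3.16) and (3.18) give
$$-\frac{\langle\Delta u,\Delta x\rangle}{\varepsilon^3h}=Q_C(u)-\Delta G_w+O(\varepsilon^2h).$$
We compare $Q_C(u)$ with $Q(\tilde u)$ using
$$Q_C(u)=\Big\langle\Delta u,\int_0^1P_C(u(s)+\tau\Delta u)\,d\tau-\overline{P_Cu}\Big\rangle .$$
Let $U,\tilde U$ be corresponding points on the arcs of $u,\tilde u$ over $[s,t]$, or on their chords. By (3.15),
$$P_CU=P\tilde U+\psi(\tilde u'(s))\mathbf e+O(\varepsilon^3)(\Omega+n(s)).$$
The constant vector cancels in the formula for $Q_C$, and $\Delta u=\Delta\tilde u+O(\varepsilon^3\Omega)$. Thus
$$Q_C(u)=Q(\tilde u)+O(\varepsilon^3)\big(\Omega^2+n(s)\Omega\big).$$
Lemma 2.5 with constant amplitude and (3.17) give $Q(\tilde u)=Q(w)+O(\varepsilon)\Omega^2$. For small $\varepsilon$, (3.6) now yields
$$-\langle\Delta u,\Delta x\rangle\ge\tfrac12\varepsilon^3h\,\mathcal D(w)\ge\tfrac12c_0\varepsilon^3h\,\Omega^2\ge c_2\|\Delta u\|^{2+1/\gamma}\tag{3.19}$$
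with $c_2>0$. By periodicity and symmetry, the inequality between the outer terms holds for every pair of times.

**Step 4:** We define $A$.

Return to the original coordinates and ambient space. Equation (3.18) persists, and so does the outer inequality in (3.19), with another constant. By taking the dilation in Step 1 large enough, we also have $\|x-u\|\le\lambda$.

Lemma 2.3 with $q=2+1/\gamma$ gives a monotone $\frac\gamma{1+\gamma}$-Hölder mapping $B$ with $B(x(t))=-u(t)$. Put $A=(\mathrm{Id}+B)/\lambda$. It is continuous and strongly monotone, so VI$(A,C)$ has exactly one solution [14]. Since $x-\lambda A(x)=u$, the curve $t\mapsto x(\delta t/\varepsilon^3)$ is a periodic trajectory of (1.1), and $\|A\|\le1$ along it.

Its ergodic limit $z^*$ is the mean of $P_Cu$. This point lies in the relative interior of $C$, because $P_Cu(t)$ does whenever $y(t)>0$. If $z^*$ is not the solution, we are done.

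Otherwise, $A(z^*)$ is orthogonal to $\operatorname{aff}C$. Also, $z^*$ is not on the orbit: solutions are rest points, whereas in Step 2 we had $|(P_Cu-x)_{II}|=1+O(\varepsilon)$. Add to $A$ a smooth vector field that is compactly supported away from the orbit, parallel to $C$, and nonzero at $z^*$. If its Lipschitz constant is less than $1/\lambda$, all the other properties are preserved, and $z^*$ is no longer the solution. □

Call $C$ *$\beta$-admissible* if, for all constants $\delta,\lambda>0$ and every $\beta$-Hölder mapping satisfying Assumption 2.1, every trajectory is global and $z(t)$ converges to a solution. The two theorems give the following.

**Corollary 3.1.** (i) *If $0\le\beta<1/3$ and $\dim C\ge m_\beta$, then $C$ is $\beta$-admissible if and only if it is affine.*

(ii) *Let $\mathcal C$ be a family of non-affine semialgebraic closed convex sets with unbounded dimensions, and let $\beta\in[0,1]$. All members of $\mathcal C$ are $\beta$-admissible if and only if $\beta\ge1/3$.*

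## 4. EXTENSION TO EQUILIBRIUM PROBLEMS

For $f:C\times C\to\mathbb R$ vanishing on the diagonal, let $\operatorname{Sol}(f,C)$ be the set of $x^*\in C$ such that $f(x^*,p)\ge0$ for all $p\in C$.

**Assumption 4.1.**

- (B1) $f(x,p)+f(p,x)\le0$ for all $x,p\in C$.
- (B2) Each $f(x,\cdot)$ is convex and lower semicontinuous.
- (B3) $A(x)\in\partial f(x,\cdot)(x)$ is a continuous selection.
- (B4) $\operatorname{Sol}(f,C)\ne\emptyset$.

**Theorem 4.1.** *Let Assumption 4.1 hold, let $\lambda$ be as in Theorem 3.1, and suppose that (a) or (b) of that theorem holds. Then, for every trajectory of (1.1), $z(t)$ converges to a point of $\operatorname{Sol}(f,C)$, and $f(p,z(t))$ is at most the right side of (3.1).*

*If $\beta<1/3$ and $C$ is non-affine with $\dim C\ge m_\beta$, then for each constant step the convergence statement fails for some $f$ with a $\beta$-Hölder selection.*

*Proof.* By (B1) and (B3),
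$$\langle A(x),x-p\rangle\ge-f(x,p)\ge f(p,x)\ge\langle A(p),x-p\rangle .$$
Hence $A$ is monotone and $\operatorname{Sol}(A,C)\subset\operatorname{Sol}(f,C)$. Conversely, if $p\in\operatorname{Sol}(f,C)$, then $\langle A(x),x-p\rangle\ge0$ on $C$. Letting $x\to p$ along segments gives $p\in\operatorname{Sol}(A,C)$.

So Theorem 3.1 applies. The estimate follows from (3.4), the displayed inequalities and Jensen's inequality. For the last claim, take $f(x,p)=\langle A(x),p-x\rangle$ with $A$ from Theorem 3.2. □

## CONCLUSION

In sufficiently high dimension, affine sets are the only constraint sets on which the continuous-time ergodic algorithm can use a constant step for all continuous monotone mappings. On semialgebraic sets, Hölder exponent $1/3$ restores convergence, with an $O(1/t)$ bound in (3.1), and no smaller exponent does so in all dimensions. Our construction gives no explicit value of $m_\beta$. We have not determined the smallest dimension in which failure occurs, or whether one dimension serves for all $\beta<1/3$.
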